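# Snake robot locomotion with blocked joints: propulsion bounds and extremal fault patterns

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much propulsion a snake robot retains when some of its joints block, and which faults hurt most. The setting is the continuous-time simplified snake robot model with box constraints satisfying $v_{\phi,\max}^2\ge u_{\max}\phi_{\max}$. For every number of links and every fault pattern, we determine the largest mean propulsive force over all admissible inputs to within 1.4%. The bound is proportional to the value of a nonconvex phase problem, whose semidefinite relaxation we show to be exact. For a given number of faults, it is best if the working joints are consecutive. For long robots, we also determine the fault pattern that minimizes the bound. It is not a contiguous block: both ends are intact, and a central stretch is thinned to a constant positive density of working joints. The optimal phases then follow a Kepler orbit whose eccentricity equals this density. The propulsion bounds carry over to the forward velocity up to a relative error quadratic in the joint range.

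## I. Introduction

Snake robots have many more actuators than they need to move, so they are expected to tolerate faults. Nonhoff, Köhler, Kohl, Pettersen and Allgöwer [1] let an economic model predictive controller (MPC) choose the gait of such a robot online. In one simulation they block the fourth of eight joints. The average velocity drops from 0.0609 m/s to 0.0435 m/s if the controller knows about the fault, and to 0.0418 m/s if it does not. How much of this loss is unavoidable? Would another joint have mattered less? If many joints block, which arrangement is the worst?

These questions call for a bound on all admissible motions, for every fault pattern. For the model in question, the average velocity under lateral undulation and the best constant phase shift are known [2], [3]. The performance result in [1] assumes an invariance property and a suitable auxiliary controller, and it gives no upper bound. With quadratic effort measures, optimal small-amplitude gaits follow from eigenvalue problems [4], [5], which do not enforce separate limits on the joints. Optimal shapes of intact continuous bodies are studied in [6], [7]. Joint failures have been examined in simulations and experiments for a particular snake robot [8], and fault-tolerant gaits have been constructed for legged robots [9]. We know of no earlier bound that covers arbitrary inputs and fault patterns, and no earlier determination of extremal patterns.

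We reduce the question to a single number $\Lambda(S)$ attached to the set $S$ of working joints. Under one condition on the constraints, $\Lambda(S)$ determines the optimal mean propulsion to within 1.4%, and to within 0.2% for the constraints of [1]. We find the best pattern exactly for every robot length. We find the pattern that minimizes $\Lambda$ in the limit of many links.

Section II recalls the model, and Section III constructs a gait for each fault pattern. Section IV proves that this gait is nearly optimal and compares the patterns. Section V gives numerical values, and Section VI concludes.

*Notation:* $\mathbb I_{[a,b]}$ is the set of integers in $[a,b]$, $\mathrm i$ is the imaginary unit, and $z^*$ is the conjugate transpose. For $y,z\in\mathbb C$ we put $y\wedge z=\operatorname{Im}(\bar yz)$. Time averages are written $\langle\cdot\rangle$, and $\rightharpoonup$ denotes weak convergence in $L^2(0,1)$.

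## II. Problem Setup

We use the model of [2], [3], of which the model in [1] is the Euler discretization. The robot has $N$ links of mass $m$ and length $l$. The friction coefficients are $c_n>c_t>0$, and $c_p=(c_n-c_t)/(2l)$. The joint distances $\phi\in\mathbb R^{N-1}$ and the tangential and normal velocities $v_t,v_n$ obey
$$
\ddot\phi=u,\qquad m\dot v_t=-c_tv_t+gv_n+\frac{c_p}{N}F,\qquad m\dot v_n=-c_nv_n+gv_t, \tag{1}
$$
where
$$
g=\frac{2c_p}{N}\sum_j\phi_j,\qquad F=-\phi^TA\bar D\dot\phi .
$$
Here $(Ay)_i=y_i+y_{i+1}$, $(Dy)_i=y_i-y_{i+1}$ and $\bar D=D^T(DD^T)^{-1}$. We call $F$ the *propulsion*. Position and heading do not enter (1), and as in [1] we do not control them.

We abbreviate $\alpha=\phi_{\max}$, $V=v_{\phi,\max}$ and $U=u_{\max}$, so the constraints read
$$
|\phi_j|\le\alpha,\qquad|\dot\phi_j|\le V,\qquad|u_j|\le U. \tag{2}
$$
Let $S\subseteq\mathbb I_{[1,N-1]}$ be the set of working joints, with $k=|S|\ge2$. A motion is *admissible* if it satisfies (2) for all $t\ge0$ and $\phi_j$ is constant for $j\notin S$. It need not be periodic. We define
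$$
F_{av}=\limsup_{T\to\infty}\frac1T\int_0^TF\,dt,\qquad F^*(S)=\sup_{\text{admissible motions}}F_{av},
$$
and we define $v_{av}$ from $v_t$ in the same way as $F_{av}$.

Since $\bar D\phi$ is the solution of $Dy=\phi$ with zero mean, $(A\bar D)_{ij}=\operatorname{sgn}(j-i)+1-2j/N$. The skew-symmetric part of this matrix has entries $K(i/N,j/N)$, where
$$
K(x,y)=\operatorname{sgn}(y-x)-(y-x).
$$
Let $K_S$ be its restriction to $S$. The symmetric part and the blocked joints only contribute time derivatives of bounded functions to $F$. Hence
$$
\int_0^TF\,dt=-\int_0^T\phi_S^TK_S\dot\phi_S\,dt+O(1), \tag{3}
$$
uniformly over admissible motions and $T$. In particular, $F^*(S)$ does not depend on the positions at which the joints block.

The first lemma relates propulsion to velocity.

**Lemma 1.** *Let $\kappa=4c_p^2\alpha^2/(c_tc_n)<1$. Then every admissible motion satisfies*
$$
\Big|\frac{Nc_t}{c_p}v_{av}-F_{av}\Big|\le\frac{3\kappa}{(1-\kappa)^2}\,k^2\alpha V .
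$$

*Proof.* The absolute values in each column of $A\bar D$ sum to at most $N$, so $|F|\le kN\alpha V$. Moreover $|g|\le\bar g:=2c_p\alpha$. The symmetric matrix that multiplies $(v_t,v_n)$ in (1) is therefore uniformly negative definite, and both velocities are bounded. Let $\bar v_t,\bar v_n$ be the upper limits of their absolute values. By (1), $c_n\bar v_n\le\bar g\bar v_t$ and $c_t\bar v_t\le\bar g\bar v_n+c_pk\alpha V$. Thus $(1-\kappa)c_t\bar v_t\le c_pk\alpha V$.

Write $g=g_0+g_1$, where the constant $g_0$ comes from the blocked joints and $|g_1|\le\bar gk/N$. Averaging (1) over $[0,T]$ and eliminating $\langle v_n\rangle$ gives
$$
\Big(c_t-\frac{g_0^2}{c_n}\Big)\langle v_t\rangle-\frac{c_p}N\langle F\rangle=\frac{g_0}{c_n}\langle g_1v_t\rangle+\langle g_1v_n\rangle+o(1).
$$
The right side has modulus at most $\frac{c_p}{N}\frac{2\kappa}{1-\kappa}k^2\alpha V+o(1)$. The claim follows because $g_0^2/c_n\le\kappa c_t$ and, by (3), $|\langle F\rangle|\le k^2\alpha V+o(1)$. ∎

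The number $\kappa$ is of order $(\alpha/l)^2$, and the model is derived for small $\alpha/l$. From now on we study $F^*$. The quantitative bounds use the following condition.

**Assumption 2.** $U\alpha\le V^2\le2U\alpha$.

The first inequality says that the fastest sinusoid of amplitude $\alpha$ allowed by the input constraint also respects the velocity constraint. The second is no restriction, since (2) implies $\dot\phi_j^2\le2U\alpha$ for $t\ge V/U$. The constraints of [1] have $V^2/(U\alpha)\approx1.004$.

## III. A gait for each fault pattern

The gait consists of one waveform and a phase for each working joint. We choose the phases first. Let $H_S=-\frac{\mathrm i}2K_S$, a Hermitian matrix with zero diagonal.

**Problem 1** (Phase problem). With $z_j=\exp(\mathrm i\theta_j)$, find
$$
\Lambda(S)=\max_{|z_j|=1}z^*H_Sz=\max_\theta\sum_{\substack{i,j\in S\\ i<j}}\Big(1-\frac{j-i}N\Big)\sin(\theta_j-\theta_i).
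$$

For an intact robot and equally spaced phases, this sum is the phase factor of [2], [3]. Problems of this form have a standard semidefinite relaxation, which is exact if an optimal dual matrix has a one-dimensional kernel; see, e.g., [10]. This can fail for general matrices, but here it always holds. The reason is the identity
$$
K(0,y)+K(1,y)+2\int_0^1K(x,y)\,dx=0,\qquad0<y<1, \tag{4}
$$
whose three terms are $1-y$, $-y$ and $2y-1$.

**Lemma 3.** *For every $\lambda\in\mathbb R^S$, the kernel of $\operatorname{diag}(\lambda)-H_S$ has dimension at most one.*

*Proof.* Otherwise the kernel contains some $z\ne0$ with $\sum_jz_j=0$. Put
$$
P(x)=-\frac{\mathrm i}2\sum_{j\in S}K(x,j/N)z_j .
$$
Since $\sum_jz_j=0$, this is a step function with $P(0)=P(1)$. At $j/N$ it jumps by $\mathrm iz_j$, and the mean of its one-sided limits there is $(H_Sz)_j=\lambda_jz_j$. These limits are therefore $(\lambda_j\pm\mathrm i/2)z_j$, and they have equal modulus. Hence $|P|=|P(0)|$ almost everywhere.

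By (4), $\int_0^1P=-P(0)$, which now forces $P=-P(0)$ almost everywhere. But $P=P(0)$ near $0$. Thus $P$ and all its jumps vanish, contradicting $z\neq0$. ∎

**Theorem 4.** *For every $N$ and $S$,*
$$
\Lambda(S)=\min\Big\{\sum_{j\in S}\lambda_j:\ \operatorname{diag}(\lambda)\succeq H_S\Big\}. \tag{5}
$$
*The solution of Problem 1 is unique up to a common phase. It spans the kernel of $\operatorname{diag}(\lambda)-H_S$ for a minimizer $\lambda$.*

*Proof.* The program (5) is dual to maximizing $\operatorname{tr}(H_SX)$ over Hermitian $X\succeq0$ with unit diagonal. Both programs are strictly feasible. Hence both optima are attained, the values agree, and every optimal pair satisfies $(\operatorname{diag}(\lambda)-H_S)X=0$. By Lemma 3, every optimal $X$ equals $zz^*$, where $z$ spans the kernel and $|z_j|=1$. ∎

Every feasible $\lambda$ in (5) is nonnegative. So $z^*H_Sz\le\Lambda(S)$ also holds when $|z_j|\le1$ for all $j$.

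For the waveform, let Assumption 2 hold. Let $w$ be the odd periodic function with $\dot w(0)>0$ that travels back and forth between $\pm\alpha$ in minimal time: it accelerates at rate $U$, coasts at speed $V$, and brakes at rate $U$. With
$$
\chi=\frac{\pi V^2}{2U\alpha+V^2}\in\Big[\frac\pi3,\frac\pi2\Big],\qquad\omega=\frac{\chi U}V,
$$
its Fourier series is
$$
w(t)=\sum_{n\text{ odd}}a_n\sin n\omega t,\qquad|a_n|=\frac{8\alpha\,|\sin n\chi|}{\pi\chi(\pi-\chi)\,n^3}. \tag{6}
$$
For a solution $\theta$ of Problem 1, the proposed gait is
$$
\phi_j(t)=w(t+\theta_j/\omega),\qquad j\in S. \tag{7}
$$

## IV. Analysis of the fault patterns

### A. Performance guarantees

The idea is to use (5) to bound the propulsion by a sum of terms that each involve only one joint. Each term is then compared with
$$
W=\Big\langle\omega w^2+\frac{\dot w^2}\omega\Big\rangle=\frac\omega2\sum_{n\text{ odd}}(1+n^2)a_n^2 .
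$$
The next lemma compares a motion with $w$ stroke by stroke, as is customary for inequalities of Landau–Kolmogorov type [11].

**Lemma 5.** *Let Assumption 2 hold. Every scalar motion $\phi$ obeying (2) satisfies*
$$
\int_0^T\Big(\omega\phi^2+\frac{\dot\phi^2}\omega\Big)dt\le WT+\frac{4\alpha V}\omega .
$$

*Proof.* Put $R=\omega W$. The function $\sin\chi/(\chi(\pi-\chi))$ increases on $(0,\pi/2]$, by the product formula for $\cos(\pi/2-\chi)$. Hence (6) gives $|a_1|/\alpha\ge18\sqrt3/\pi^3>1$, and
$$
R\ge\omega^2a_1^2>\omega^2\alpha^2. \tag{8}
$$
We must show that the integral of $\omega^2\phi^2+\dot\phi^2-R$ is at most $4\alpha V$. Where $\dot\phi=0$, the integrand is negative by (8). The rest of $[0,T]$ is a countable union of intervals on which $\phi$ is strictly monotone. At most two of them contain $0$ or $T$, and each of these contributes at most $\int\dot\phi^2\le2\alpha V$.

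Every other interval is a stroke from rest to rest between points $\phi_0\pm\ell$, with $|\phi_0|\le\alpha-\ell$. Its contribution is
$$
\int_{\phi_0-\ell}^{\phi_0+\ell}\Big(|\dot\phi|-\frac{R-\omega^2\phi^2}{|\dot\phi|}\Big)d\phi ,
$$
and by (8) the integrand increases with $|\dot\phi|$. Let $w_\ell$ be the time-optimal oscillation of amplitude $\ell$. At each position, the speed of the stroke is at most that of $\phi_0+w_\ell$. So the contribution is at most half the period of $w_\ell$ times $G(\ell)-R$, where
$$
G(\ell)=\omega^2(\alpha-\ell)^2+\omega^2\langle w_\ell^2\rangle+\langle\dot w_\ell^2\rangle .
$$
Since $G(0)<R=G(\alpha)$, it suffices to show that $G$ is convex.

Choose units with $\alpha=U=1$. Then $V\ge1$ and $\omega\ge\pi/3$. With $\tau=\ell+V^2/2$, direct integration gives
$$
\big(\langle w_\ell^2\rangle,\langle\dot w_\ell^2\rangle\big)=
\begin{cases}
\big(\tfrac8{15}\ell^2,\ \tfrac23\ell\big),&\ell\le V^2/2,\\[4pt]
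\big(\tfrac{\tau^2-V^4}3+\tfrac{2V^6}{15\tau},\ V^2-\tfrac{2V^4}{3\tau}\big),&\ell\ge V^2/2 .
\end{cases}
$$
Values and first derivatives agree at $\ell=V^2/2$. On the first piece, $G$ is a convex quadratic. On the second, $\tau\ge V^2\ge1$, so $G''\ge\frac83\omega^2-\frac{4V^4}{3\tau^3}>0$. ∎

We can now state the first main result.

**Theorem 6.** *Let Assumption 2 hold, and put*
$$
\varepsilon=\sum_{n=3,5,\dots}\frac{(n+1)^2}{2n^6}\,\frac{\sin^2n\chi}{\sin^2\chi}.
$$
*Then $\varepsilon<0.014$, and for every $N$ and $S$,*
$$
(1-\varepsilon)\,W\Lambda(S)\le F^*(S)\le W\Lambda(S). \tag{9}
$$
*The gait (7) achieves at least the lower bound.*

*Proof.* For $\eta=\dot\phi_S+\mathrm i\omega\phi_S$, skew symmetry gives
$$
-\phi_S^TK_S\dot\phi_S=\omega^{-1}\eta^*H_S\eta. \tag{10}
$$
If $\lambda$ is optimal in (5), the right side is at most $\sum_j\lambda_j(\omega\phi_j^2+\dot\phi_j^2/\omega)$. Since $\lambda_j\ge0$, Lemma 5 and (3) yield the upper bound.

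For the gait (7), products of different harmonics average to zero. By (10) with $n\omega$ in place of $\omega$, harmonic $n$ contributes $n\omega a_n^2(z^n)^*H_Sz^n$, where the power is taken entrywise. Complex conjugation of a vector reverses the sign of this form, so $(z^n)^*H_Sz^n\ge-\Lambda(S)$. Therefore
$$
F_{av}\ge\omega\Big(a_1^2-\sum_{n\ge3}na_n^2\Big)\Lambda(S)=(W-\varepsilon\omega a_1^2)\Lambda(S)\ge(1-\varepsilon)W\Lambda(S).
$$
Finally, $|\sin3\chi|\le\sin\chi$ and $\sin^2\chi\ge3/4$. The term $n=3$ of $\varepsilon$ is thus below $0.011$, and the other terms sum to less than $0.0022$. ∎

**Remark 7.** The proof bounds $\int_0^T(F-W\Lambda(S))\,dt$ from above, uniformly over admissible motions. The joint dynamics are therefore dissipative with supply rate $W\Lambda(S)-F$. Also, (10) shows that among sinusoidal gaits with amplitudes at most $\alpha$ and a given frequency $\omega_0$, the optimal mean propulsion is exactly $\alpha^2\omega_0\Lambda(S)$.

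### B. The best fault pattern

All working joints obey the same constraints, so permuting their trajectories preserves admissibility. We show that $K_S$ is always an average of permuted copies of the matrix for consecutive joints.

**Theorem 8.** *Let $|S|=k$.*

*(i) For arbitrary $\alpha,V,U>0$, we have $F^*(S)\le F^*(\mathbb I_{[1,k]})$. Equality holds whenever the working joints are consecutive.*

*(ii) For every $N$,*
$$
\frac k2\cot\frac\pi k\le\Lambda(S)\le\frac k2\cot\frac\pi{2k}.
$$
*Among bounds independent of $N$, the upper one is sharp for all $k$, and the lower one is sharp for even $k$.*

*Proof.* Index the working joints $j_1<\dots<j_k$ by their rank. For a $k\times k$ matrix $M$, let $M^{[r]}$ be its conjugate under the cyclic relabelling that moves the first $r$ ranks behind the others.

(i) The matrix $C$ of $k$ consecutive joints has $C_{\mu\nu}=1-(\nu-\mu)/N$ for $\mu<\nu$, wherever these joints lie. Above the diagonal, $C^{[r]}$ differs from $C$ only for $\mu\le r<\nu$, where
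$$
C^{[r]}_{\mu\nu}=-1+\frac{k-(\nu-\mu)}N=C_{\mu\nu}-\frac{2N-k}N .
$$
Put $\vartheta_r=(j_{r+1}-j_r-1)/(2N-k)$ for $r\in\mathbb I_{[1,k-1]}$, and $\vartheta_0=1-\sum_{r\ge1}\vartheta_r>0$. Then
$$
K_S=\sum_{r=0}^{k-1}\vartheta_rC^{[r]} .
$$
For each $r$, the upper mean of $-\phi_S^TC^{[r]}\dot\phi_S$ is the mean propulsion of an admissible motion of consecutive joints. The claim follows from (3).

(ii) Let $\Sigma_{\mu\nu}=\operatorname{sgn}(\nu-\mu)$. In the same way, $K_S$ is a convex combination of the $\Sigma^{[r]}$, with weights $(j_{r+1}-j_r)/(2N)$ for $r\ge1$. The vectors $(\exp(\mathrm i\mu\delta))_\mu$ with $\exp(\mathrm ik\delta)=-1$ form an eigenbasis of $-\frac{\mathrm i}2\Sigma$, with eigenvalues $\frac12\cot(\delta/2)$. The largest eigenvalue belongs to $\delta=\pi/k$, which gives the upper bound.

For the lower bound, take $z_\mu=\exp(2\pi\mathrm i\mu/k)$. These entries sum to zero, so the linear part of $K$ does not contribute, and
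$$
z^*H_Sz=\sum_{n=1}^{k-1}(k-n)\sin\frac{2\pi n}k=\frac k2\cot\frac\pi k .
$$
Now fix $k$ and let $N\to\infty$. For consecutive joints, $K_S\to\Sigma$. For $k/2$ working joints at each end, $K_S$ tends to a block diagonal matrix with two sign matrices of size $k/2$. The eigenvectors above have entries of modulus one, so $\Lambda(S)$ tends to the upper and the lower bound, respectively. ∎

For $k\ge3$, the ratio of the two bounds is $1+1/\cos(\pi/k)$. The location of the faults thus matters by a factor of at most 3, and this bound tends to 2 as $k$ grows. Under Assumption 2, (8) also gives $W\ge\pi\alpha V/4$. So for $k\geq3$, the error in Lemma 1 is $O(\kappa)F^*(S)$ as $\kappa\to0$, uniformly in $N$ and $S$.

### C. The worst fault pattern of a long robot

We describe a long robot by its *density* of working joints, a measurable function $\rho:[0,1]\to[0,1]$. For bounded $\zeta:[0,1]\to\mathbb C$, define
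$$
(\mathcal H\zeta)(x)=-\frac{\mathrm i}2\int_0^1K(x,y)\zeta(y)\,dy,\qquad Q(\zeta)=\int_0^1\bar\zeta\,\mathcal H\zeta,\qquad\mathcal L(\rho)=\max_{|\zeta|\le\rho}Q(\zeta).
$$
Let $Y(x)=\int_0^x\zeta$ and $\sigma=Y(1)$. By differentiation and (4), $P=\mathcal H\zeta$ is the unique Lipschitz solution of
$$
P'=\mathrm i(\zeta-\sigma/2),\qquad P(0)+P(1)+2\int_0^1P=0. \tag{11}
$$
Fubini's theorem gives
$$
Q(\zeta)=\int_0^1Y\wedge Y'\,dx-\int_0^1Y\wedge\sigma\,dx. \tag{12}
$$
If $|\zeta_N|\le1$ and $\zeta_N\rightharpoonup\zeta$, the functions $\mathcal H\zeta_N$ are uniformly Lipschitz and converge pointwise, hence uniformly. Thus $Q(\zeta_N)\to Q(\zeta)$. In particular, the maximum defining $\mathcal L$ is attained.

To a vector $z$ indexed by a set $S_N$ we assign the step function that equals $z_j$ on $((j-1)/N,j/N]$ for $j\in S_N$, and zero elsewhere. The density $\rho_N$ of $S_N$ is the step function of the vector of ones.

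**Lemma 9.** *If $\rho_N\rightharpoonup\rho$, then $\Lambda(S_N)/N^2\to\mathcal L(\rho)$. Every weak limit point of the step functions of solutions of Problem 1 is a maximizer for $\mathcal L(\rho)$.*

*Proof.* If $|z_j|\le1$ and $\zeta_N$ is the step function of $z$, then
$$
N^{-1}(H_{S_N}z)_j=(\mathcal H\zeta_N)(j/N)+O(1/N),\qquad N^{-2}z^*H_{S_N}z=Q(\zeta_N)+O(1/N). \tag{13}
$$
Weak limit points of $\zeta_N$ satisfy $|\zeta|\le\rho$, so $\limsup\Lambda(S_N)/N^2\le\mathcal L(\rho)$. Conversely, let $f$ be continuous with $|f|\le1$, and take $z_j=f(j/N)$. Then $\zeta_N\rightharpoonup\rho f$. Such functions are dense in $\{|\zeta|\le\rho\}$, which gives the matching lower limit. The second claim follows from the first and (13). ∎

The next lemma certifies that a critical point is the global maximum.

**Lemma 10.** *Let $\zeta\neq0$, $|\zeta|=\rho$ and $\mathcal H\zeta=\lambda\zeta$, where $\lambda$ is a bounded positive function with $\int_0^1dx/\lambda<2\pi$. Then $\zeta$ is the unique maximizer for $\mathcal L(\rho)$, up to a constant phase.*

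*Proof.* The Hermitian form $B(\eta)=\int\lambda|\eta|^2-Q(\eta)$ has $\zeta$ in its kernel. Let $\eta\ne0$ satisfy $\int\eta=0$. By (12), $Q(\eta)$ is twice the signed area of a closed curve of length $\int|\eta|$. The isoperimetric inequality [12] bounds the signed area of any closed rectifiable plane curve by its squared length divided by $4\pi$. Together with the Cauchy–Schwarz inequality, it gives
$$
Q(\eta)\le\frac1{2\pi}\Big(\int|\eta|\Big)^2\le\frac1{2\pi}\int\frac1\lambda\int\lambda|\eta|^2<\int\lambda|\eta|^2 .
$$
Thus $B$ is positive definite on a hyperplane, which cannot contain $\zeta$. It follows that $B\ge0$ with kernel $\mathbb C\zeta$. For $|\eta|\le\rho$ we obtain $Q(\eta)\le\int\lambda\rho^2=Q(\zeta)$, with equality only for unimodular multiples of $\zeta$. ∎

We now construct a candidate. Where $\rho=1$, the conditions of Lemma 10 and (11) give $P'=\mathrm i(P/|P|-\sigma/2)$. This is Hamilton's hodograph form of the Kepler problem [13], with the position along the body in the role of time. The orbit stands still where $\zeta=\sigma/2$. We therefore take an arc of a Kepler ellipse and let it pause at the apocentre.

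For $E\in[3\pi/4,\pi)$ and $e\in(0,1/2)$, put
$$
s=\sin E,\quad c=\cos E,\quad\beta=\sqrt{1-e^2},\quad b=\frac e{2\beta^2s},\quad d=\frac12-b(E+es).
$$
For a given fraction $p$ of working joints, we require
$$
\Phi:=s(1+c)\Big(1-\frac{e^2}2\Big)-(E-3s)\Big(e-\frac{e^2}2\Big)-2se^3=0,\qquad1-2d(1-e)=p. \tag{14}
$$
If $p\le1$, then $0\le d<1/2$. Let $I=[\frac12-d,\frac12+d]$. Set $\psi(x)=0$ on $I$, and define $\psi(x)\in[-E,E]$ outside $I$ by Kepler's equation
$$
x=\tfrac12+d\operatorname{sgn}\psi+b(\psi+e\sin\psi).
$$
Finally, let
$$
P_p=b\beta(\cos\psi+e+\mathrm i\beta\sin\psi),\qquad
\rho_p=\begin{cases}e&\text{on }I,\\1&\text{elsewhere,}\end{cases}\qquad
\zeta_p=\rho_p\frac{P_p}{|P_p|}. \tag{15}
$$
Then $|P_p|=b\beta(1+e\cos\psi)$ and $\int\rho_p=p$.

**Lemma 11.** *For every $p\in(0,1]$, the system (14) has a solution. For any solution, $\mathcal H\zeta_p=P_p$, the function $\zeta_p$ is the unique maximizer for $\mathcal L(\rho_p)$ up to a constant phase, and*
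$$
\mathcal L(\rho_p)=\mathcal L_p:=b\beta\big[\beta^2(1-2d)-e(c+e)\big].
$$

*Proof.* First, we solve (14). On the given range, $E-3s>0.23$ and $1+c<0.3$. So $\Phi$ is positive at $e=0$, negative at $e=1/2$, and has negative derivative in $e$. Its root $e(E)$ is therefore unique and continuous. Note that
$$
2d\beta^2s=(1-2e^2)s-eE. \tag{16}
$$
For $E=3\pi/4$, we have $\Phi>0$ at $e=0.3$. Hence $e(E)>0.3$, so $d<0$ by (16), and $1-2d(1-e)>1$. As $E\to\pi$, the inequality $\frac34(E-3s)e\le s(1+c)$ gives $e/s\to0$. Then $b\to0$ and $1-2d(1-e)\to0$. The intermediate value theorem provides a solution.

Second, we verify (11). Differentiating (15) gives $P_p'=\mathrm i(\zeta_p-e)$, both on $I$ and outside $I$. Since $P_p(1)-P_p(0)=2\mathrm ib\beta^2s=\mathrm ie$, integration gives $\sigma=2e$. This is the first condition in (11). In the second, the imaginary part vanishes by symmetry. The real part is
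$$
2b\beta\Big[c+e+2d(1+e)+2b\Big((1+e^2)s+\tfrac32eE+\tfrac12esc\Big)\Big]=\frac{2b\,\Phi}{\beta s}=0 .
$$

Third, we apply Lemma 10 with $\lambda=|P_p|/\rho_p$. By (16),
$$
\int_0^1\frac{dx}\lambda=\frac{2E}\beta+\frac{2de}{b\beta(1+e)}=\frac{2\big(E+(1-2e^2)s\big)}{\beta(1+e)}<2\pi,
$$
because $E+\sin E<\pi$ and $\beta(1+e)\ge1$ for $e\le1/2$.

It remains to compute $Q(\zeta_p)=\int\rho_p|P_p|$. The function $\rho_p|P_p|-e\operatorname{Re}P_p$ vanishes on $I$ and equals $b\beta^3$ elsewhere. By (11), $\int\operatorname{Re}P_p=-b\beta(c+e)$. This gives the stated value. ∎

The second main result says that $\rho_p$ is the unique worst density. The curve traced by $\int_0^x\zeta_p$ has a straight piece at maximal height above its chord. By (12), faults reduce the value of this curve most when they lie on that piece.

**Theorem 12.** *Let $p\in(0,1)$.*

*(i) Every density with $\int\rho=p$ satisfies $\mathcal L(\rho)\ge\mathcal L_p$, with equality only if $\rho=\rho_p$ almost everywhere.*

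*(ii) Let $k_N/N\to p$, and let $S_N$ minimize $\Lambda$ among sets of $k_N$ working joints. Then $\Lambda(S_N)/N^2\to\mathcal L_p$, and the densities of $S_N$ converge weakly to $\rho_p$. In particular, the longest run of consecutive blocked joints has length $o(N)$.*

*Proof.* (i) Let $\Gamma:[0,p]\to\mathbb C$ be the arclength parametrization of the curve $x\mapsto\int_0^x\zeta_p$. It is of class $C^1$, and $\Gamma(p)=2e$. Put $h=\Gamma\wedge2e=-2e\operatorname{Im}\Gamma$. The sign of $\operatorname{Im}\Gamma'$ is that of $\sin\psi$. So $h$ increases strictly on $[0,\frac12-d]$, equals a constant $h_{\max}$ on $[\frac12-d,\,p-\frac12+d]$, and then decreases strictly.

Given $\rho$, put $\xi(x)=\int_0^x\rho$ and $\zeta=(\Gamma\circ\xi)'$. Then $|\zeta|=\rho$ and $\int\zeta=2e$. By (12),
$$
Q(\zeta)=\int_0^p\big(\Gamma\wedge\Gamma'-h\big)-\int_0^1(1-\rho)\,h(\xi)\,dx .
$$
For $\rho=\rho_p$ we have $\zeta=\zeta_p$, and the last integral is $(1-p)h_{\max}$. Subtracting the two identities gives
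$$
\mathcal L(\rho)\ge Q(\zeta)=\mathcal L_p+\int_0^1(1-\rho)\big(h_{\max}-h(\xi)\big)dx\ge\mathcal L_p. \tag{17}
$$

Suppose that equality holds. Then $\rho=1$ almost everywhere on the set where $\xi<\frac12-d$ or $\xi>p-\frac12+d$. Hence $\rho=1$ outside $I$, $\int_I\rho=2de$, and $\zeta=\rho$ on $I$.

Moreover, $\zeta$ is a maximizer for $\mathcal L(\rho)$. Varying its phase gives $\operatorname{Im}(\bar\zeta\,\mathcal H\zeta)=0$ almost everywhere. The Lipschitz function $\operatorname{Im}\mathcal H\zeta$ thus vanishes almost everywhere on $I\cap\{\rho>0\}$, and so does its derivative. By (11), this derivative is $\rho-e$. Therefore $\rho\in\{0,e\}$ almost everywhere on $I$. Since $\int_I\rho=2de$, we conclude that $\rho=\rho_p$.

(ii) Rounding the cumulative distribution of $\rho_p$ and changing $o(N)$ joints gives sets of size $k_N$ whose densities converge weakly to $\rho_p$. By Lemma 9, $\limsup\Lambda(S_N)/N^2\le\mathcal L_p$. Every weak limit point $\rho$ of the densities of $S_N$ has integral $p$ and, again by Lemma 9, satisfies $\mathcal L(\rho)\le\mathcal L_p$. By (i), $\rho=\rho_p$. This proves both convergence statements. The last claim holds because $\rho_p\ge e>0$. ∎

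**Remark 13.** The phases used in (17) depend only on $p$ and on the rank of a joint among the working joints. The worst-case value can thus be secured asymptotically without knowing the distances between the working joints. Under Assumption 2, Theorems 6 and 12 determine the worst value of $F^*/N^2$ asymptotically up to the factor $1-\varepsilon$. The statement about the shape of the worst pattern concerns $\Lambda$. We do not claim that the exact minimizers of $F^*$ have the same limit.

The case $p=1$ describes the intact robot. Up to a common shift, its optimal phases approach $\arg P_1$, the true anomaly of a Kepler orbit measured from the apocentre. The radius of the same orbit gives the cost of a single fault.

**Corollary 14.** *Let $S_0=\mathbb I_{[1,N-1]}$. As $N\to\infty$, uniformly in $j$,*
$$
\frac{\Lambda(S_0\setminus\{j\})}{\Lambda(S_0)}=1-\frac{2|P_1(j/N)|}{\mathcal L_1\,N}+o\Big(\frac1N\Big).
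$$
*The same expansion holds if the remaining joints keep the phases of the intact robot.*

*Proof.* Write $H=H_{S_0}$. Let $z$ be optimal for $S_0$, and let $z'$ be optimal for $S_0\setminus\{j\}$, extended by $z'_j=0$. By Theorem 4, $(Hz)_j=\lambda_jz_j$ with $\lambda_j\ge0$, so deleting $z_j$ lowers the value by $2|(Hz)_j|$. Inserting the best unimodular $z_j'$ raises the value of $z'$ by $2|(Hz')_j|$. Hence
$$
2|(Hz')_j|\le\Lambda(S_0)-\Lambda(S_0\setminus\{j\})\le2|(Hz)_j| .
$$
Along any sequence $j=j_N$, Lemmas 9 and 11 show that all weak limit points of the step functions of $z$ and $z'$ are unimodular multiples of $\zeta_1$. By (13) and the uniform convergence noted above, both outer terms equal $2N|P_1(j/N)|+o(N)$. Dividing by $\Lambda(S_0)=(\mathcal L_1+o(1))N^2$ finishes the proof. ∎

To first order in $1/N$, the middle joint is therefore the most valuable, and re-optimizing the phases after one fault recovers none of the loss in $\Lambda$.

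## V. Numerical Results

The values in this section are rounded numerical evaluations. No proof depends on them.

### A. Long robots

Table I lists solutions of (14).

**Table I.** Worst fault patterns.

| Working fraction $p$ | Central density $e$ | Central length $2d$ | $\mathcal L_p/p^2$ |
|---|---|---|---|
| 1 | 0.227 | 0 | 0.201 |
| 0.75 | 0.155 | 0.30 | 0.187 |
| 0.50 | 0.092 | 0.55 | 0.176 |
| 0.25 | 0.037 | 0.78 | 0.166 |

If a quarter of the joints block, the worst arrangement spreads them over the middle 30% of the body and leaves every sixth or seventh joint there working. Faults spread evenly over the whole body give the value $p^2\mathcal L_1\approx0.201p^2$. By Corollary 14, one fault costs a fraction of about $1.53/N$ at either end and $2.29/N$ in the middle.

### B. The robot with nine links

The parameters of [1] are $N=9$, $l=0.14$, $c_t=1$, $c_n=3$, $\alpha=0.052$, $V=0.109$ and $U=0.2276$, in SI units. They give $W\approx0.00600$ and $\varepsilon<0.002$.

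We solved Problem 1 by aligning each $z_j$ repeatedly with $(H_Sz)_j$. In every case the multipliers $\lambda_j=|(H_Sz)_j|$ satisfy $\sum_j1/\lambda_j<5.2<2\pi$. The proof of Lemma 10, applied to polygons, shows that a fixed point with this property is the global maximum.

**Table II.** Single faults for $N=9$.

| Blocked joint | $\Lambda(S)$ | Value with the intact phases | $c_pW\Lambda/(Nc_t)$ in m/s |
|---|---|---|---|
| none | 13.20 | 13.20 | 0.0629 |
| 1 or 8 | 10.63 | 10.48 | 0.0507 |
| 2 or 7 | 10.22 | 10.01 | 0.0487 |
| 3 or 6 | 9.89 | 9.65 | 0.0471 |
| 4 or 5 | 9.71 | 9.47 | 0.0463 |

The relative gaps between the rows exceed $\varepsilon$, so $F^*$ is ordered in the same way. The fault simulated in [1] is thus a worst single fault. It lowers the optimal propulsion by about 26%, whatever controller is used.

The velocities 0.0609 m/s and 0.0435 m/s reported in [1] are 97% and 94% of the corresponding entries in the last column. This comparison is only indicative. The simulations use the discretized model, and $\kappa\approx0.18$ is too large for Lemma 1 to give a useful error bound.

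## VI. Conclusion

For the simplified snake robot model under Assumption 2, one semidefinite program determines the optimal mean propulsion after any set of joint blockages to within 1.4%, and it supplies a gait that achieves this accuracy. Consecutive working joints are always best. For long robots, the propulsion bound is minimized by thinning a central stretch to a density equal to the eccentricity of a Kepler orbit.

Three questions remain open: closing the gap $\varepsilon$, finding the worst pattern for each finite $N$, and bounding the velocity sharply when the coupling to $v_n$ is strong.
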